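# Query Forgery Under a Deadline: Sharp Exponents for Markovian Traffic and for Causal Strong Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract—** A user delays her queries and adds forged ones, in real time, so that the submitted stream has exactly the law of the population's traffic, timing included. A query that cannot be submitted within a deadline $D$ is suppressed. We determine the order of the least suppression rate at the critical redundancy of Rebollo-Monedero and Forné. We assume finite-state Markovian streams, a single bottleneck category, and a forger who knows the user's state. If the bottleneck counts first differ in their normalized cumulant of order $m$, the rate is of exact order $D^{-\alpha}$, where
$$\alpha=1+(m-2)2^{m-1}\in\{1,5,17,49,\dots\}.$$
For $m=2$ we also find the constant. The longest session that can be served without suppression, with fixed probability, is of order $D^{2\alpha}$. The same argument gives the optimal rate of non-anticipative strong approximation between two random walks with exponential moments. It is $T^{1/(2\alpha)}$ in probability over $T$ steps, hence $T^{1/34}$ for the simple and Gaussian random walks.

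**Index Terms—** Causal coupling, critical redundancy, cumulants, query forgery, strong approximation, traffic analysis.

## I. INTRODUCTION

In December 2026, a study of anonymized search logs reported that a burst of searches for one rare term, located by day and region, sufficed to identify the person behind it [2]. Users are exposed by when they ask and by how their queries cluster, as well as by how often they ask about each topic.

Rebollo-Monedero and Forné [1] found the cost of concealing topic frequencies with forged queries. A user with query distribution $q$ can imitate a population with distribution $p$ exactly when the fraction of forged queries is at least
$$\rho_{\rm crit}=1-\min_i p_i/q_i .$$
They note that their analysis concerns relative frequencies and does not cover traffic analysis.

An attacker who sees the whole stream can be defeated at the same redundancy if queries may wait indefinitely. The user generates population traffic, and each authentic query takes the next free place of its category. Real queries cannot wait indefinitely, so the question is what perfect privacy costs under a deadline.

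### A. State of the Art in Traffic Disguise

The frequency model of [1] has been extended to suppression [3] and deferral [4]. Correlated requests are treated in [5], under a different privacy requirement. Recent work gives a rate-distortion formulation of traffic shaping [6] and measures the cost of causal shaping empirically [7].

The closest results on deadlines concern flows embedded in independent transmission schedules [8]–[10]. For two Poisson schedules of equal rate, the loss decays like $1/D$. A forger, however, may correlate her output with her input in any non-anticipative way, provided that the output alone has the right law. We know of no earlier determination of what this freedom is worth.

Mathematically, the problem is one of strong approximation. Skorokhod embedding keeps a random walk within about $T^{1/4}$ of a Brownian motion [11]. Block constructions improve the exponent when more moments agree [12]. The construction of Komlós, Major and Tusnády achieves $O(\log T)$ [13], but it uses the entire path. Our couplings must be causal in the sense of [14], and we know of no previous sharp rate under that constraint when the variances agree.

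Our construction uses a buffer whose content remains uncertain to an observer of the output. This idea appears in Burke's theorem [15], in battery policies for smart-meter privacy [16], and in the use of independent noise to produce stochastic dominance [17]. There the hidden variable has a fixed law. The new element here is to let its conditional moments move with the output, each one confined by the motion of the moment below it.

### B. Contribution and Organization of the Paper

Consider finite-state Markovian streams with a single bottleneck category, and a real-time forger who knows the user's state. Let $m$ and $\alpha$ be as in the abstract. We prove the following.

- The least suppression rate compatible with perfect privacy at $\rho_{\rm crit}$ is $\Theta(D^{-\alpha})$. Raising the redundancy cannot make the sum of suppression and excess redundancy of smaller order (Theorem 7).
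- For $m=2$, the rate is asymptotic to an explicit function of the two indices of dispersion (Theorem 3).
- The longest session with a fixed probability of no suppression has length $\Theta(D^{2\alpha})$ (Theorem 8).

For two nonconstant i.i.d. walks with exponential moments whose moments first differ at order $m\ge2$, we also show that the optimal causal coupling error is $\Theta(T^{1/(2\alpha)})$ in probability (Theorem 9).

Section II states the problem. Section III relates it to cumulants and buffers. Section IV proves the theorems, Section V gives examples, and Section VI concludes.

## II. FORMAL PROBLEM STATEMENT

Queries belong to categories $1,\dots,n$, with $n\ge2$. A *Markovian stream* is driven by a stationary, irreducible, finite-state chain in continuous time. The chain has finitely many types of transition, self-transitions included, and each type emits a fixed, possibly empty, batch of queries. This is the batch Markovian arrival process of [18].

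The user and the population are described by two such streams, normalized to unit rate, with category frequencies $q_i,p_i>0$. As in the low-risk analysis of [1], we assume that the largest ratio is attained only once:
$$q_i/p_i<q_n/p_n\qquad(i<n). \tag{1}$$
Category $n$ is the *bottleneck*, and $\rho_{\rm crit}=1-p_n/q_n$. At redundancy $\rho\in[0,1)$, the user's stream runs at speed $1-\rho$ and the output has unit rate.

A *forger with deadline $D$* disposes of each authentic query within time $D$ of its arrival. She either submits it as an output query of the same category, or suppresses it. Queries may be reordered, and all other output queries are forged. We impose two requirements.

1. *Real-time operation.* Everything she does up to time $t$ is a function of private randomness and of the user's stream and its states up to time $t$.
2. *Perfect privacy.* The output, with its times and categories, has exactly the law of the population's stream.

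Thus the divergence used as privacy risk in [1] vanishes for the entire transcript. Define
$$\sigma(\rho,D)=\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\,\#\{\text{queries suppressed in }[0,T]\},$$
where the infimum is over forgers. The long-run fraction of forged queries is $\rho$ plus the suppression rate.

For $0<\delta<1$, let $T_\delta(D)$ be the supremum of those $T$ for which some forger at $\rho_{\rm crit}$ suppresses nothing in $[0,T]$ with probability at least $1-\delta$.

Below, $c$ and $C$ denote positive constants. They may depend on the streams and on parameters declared fixed, but not on $D$, $T$ or the buffer size.

## III. CUMULANTS AS A MEASURE OF TRAFFIC MISMATCH

### A. Markov Walks

A *Markov walk* is a sequence $(I_t,x_t)$ with the following properties. The chain $I_t$ is finite, stationary, irreducible and aperiodic. The increment $x_t$ is real, and $\mathbb E e^{c|x_t|}<\infty$ for some $c>0$. Given the past and $I_{t-1}=a$,
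$$\mathbb P(I_t=a',\,x_t\in dx)=F_{aa'}(dx).$$

Near $\theta=0$, the matrix $F_{aa'}(\theta)=\int e^{\theta x}F_{aa'}(dx)$ has an analytic leading eigenvalue $e^{\Lambda(\theta)}$ and analytic eigenvectors. At $\theta=0$ we normalize the left eigenvector to be the stationary law and the right eigenvector to be all ones. The derivatives $\Lambda^{(j)}(0)$ are the cumulants per step.

We use two standard facts [19, Ch. XI]. First, for fixed $\gamma>0$ and all $z\ge0$,
$$\mathbb P\big(|x_1+\dots+x_t-t\Lambda'(0)|>\gamma t+z\big)\le Ce^{-c(t+z)}. \tag{2}$$
Second, there is a function $g$ of the state such that
$$x_t-\Lambda'(0)=\mu_t+g(I_{t-1})-g(I_t), \tag{3}$$
where the $\mu_t$ are stationary martingale differences of variance $\Lambda''(0)$. Their sums obey the central limit theorem from every initial state, with convergence of second moments.

We consider an input walk $(I_t,x_t)$ with data $F,\Lambda_X$, and an output walk $(J_t,y_t)$ with data $G,\Lambda_Y$. In a *causal coupling*, $(y_t)$ has the law of the output increments, and $y_1,\dots,y_t$ are functions of independent private randomness and of the input up to time $t$. "Adapted" refers to this information.

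Counting bottleneck queries in frames of fixed length turns each stream into a Markov walk. Let $\Lambda^U$ and $\Lambda^P$ belong to the user and the population, at unit speed and with unit frames. Their *normalized cumulants* are
$$\kappa_j^U=(\Lambda^U)^{(j)}(0)/q_n,\qquad \kappa_j^P=(\Lambda^P)^{(j)}(0)/p_n .$$
Thus $\kappa_1=1$, and $\kappa_2$ is the index of dispersion. Define the *mismatch order* and its exponent by
$$m=\inf\{j:\kappa_j^U\ne\kappa_j^P\},\qquad \alpha=1+(m-2)2^{m-1}.$$
With unit frames, $\Lambda_X=(1-\rho)\Lambda^U$ and $\Lambda_Y=\Lambda^P$. At $\rho_{\rm crit}$, the difference $\Lambda_X-\Lambda_Y$ therefore vanishes at the origin to order exactly $m$.

### B. Deadlines and Buffers

A buffer of capacity $W$ driven by a sequence $d=(d_t)$ has content and overflow
$$B_0=0,\qquad B_t=\min\{W,(B_{t-1}+d_t)^+\},\qquad o_t=(B_{t-1}+d_t-W)^+ .$$
Write $L_W(d)=\limsup_T T^{-1}\sum_{t\le T}\mathbb E\,o_t$.

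**Lemma 1 (Overflow):**

(i) If $d_t=\xi_t-\xi_{t-1}+e_t$ and $\xi_0,\dots,\xi_T$ lie in an interval of length $W$, then $\sum_{t\le T}o_t\le\sum_{t\le T}e_t^+$.

(ii) $L_{W+W'}(d+d')\le L_W(d)+L_{W'}(d')$.

(iii) For martingale differences with $\mathbb E d_t^2\le s^2$, we have $L_W(d)\le s^2/(2W)$. For the centered increments of a Markov walk, $2WL_W(d)\to\Lambda''(0)$ as $W\to\infty$.

*Proof:* Translate the interval to $[0,W]$ and put $\Gamma_t=(B_t-\xi_t)^+$. Then
$$B_t+o_t=(B_{t-1}+d_t)^+\le\xi_t+\Gamma_{t-1}+e_t^+ .$$
If $o_t>0$, then $B_t=W\ge\xi_t$. In either case $\Gamma_t+o_t\le\Gamma_{t-1}+e_t^+$. Since $\Gamma_0=0$, this proves (i). Taking $\xi$ to be the sum of the two buffer contents proves (ii).

For (iii), set $e_t=d_t-(B_t-B_{t-1})$, so that $e_t^+=o_t$ and
$$(B_{t-1}+d_t-W/2)^2=(B_t-W/2)^2+W|e_t|+e_t^2 .$$
For martingale differences, $\sum_{t\le T}\mathbb E e_t$ is bounded. Hence the time average of $\mathbb E[d_t^2-2Wo_t-e_t^2]$ tends to zero, which gives the inequality.

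Since $|e_t|\le|d_t|$, we have $e_t^2\le\sqrt W|e_t|+d_t^2\mathbf 1\{|d_t|>\sqrt W\}$. In the stationary case, the long-run average of this bound tends to zero as $W\to\infty$. This gives the limit for $(\mu_t)$. By (i), the terms involving $g$ in (3) are absorbed by a bounded change of $W$. ∎

**Lemma 2 (Reduction):** Fix $0<\gamma<1$ and let $D$ be large.

(a) Let $\rho=\rho_{\rm crit}$ and fix a frame length. Suppose that a causal coupling of the bottleneck walks also generates the states $J_t$, with $J_0$ drawn from private randomness. Then some forger suppresses only the overflow of a buffer of capacity $\lfloor(1-\gamma)p_nD\rfloor$ driven by $x-y$, plus at most $Ce^{-cD}$ queries per frame in expectation.

(b) Take unit frames, $|\rho-\rho_{\rm crit}|\le\gamma p_n/2$ and $W=\lceil(1+\gamma)p_nD\rceil$. Every forger yields a causal coupling and an adapted $\xi_t\in[0,W]$ such that
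$$e_t:=x_t-y_t-(\xi_t-\xi_{t-1}) \tag{4}$$
is the number of bottleneck queries suppressed in frame $t$, minus the number forged, up to an error of mean absolute value at most $Ce^{-cD}$.

*Proof:* (a) At the end of input frame $t$, draw a complete frame of population traffic conditionally on $(J_{t-1},y_t,J_t)$, and transmit it next. During the first frame, transmit population traffic conditioned to end in $J_0$. The output has exactly the population's law.

Keep a first-in, first-out queue of capacity $W_i=\lfloor(1-\gamma)p_iD\rfloor$ for each category. Once per frame, add the arrivals, assign waiting queries to the places in the coming output frame, and suppress any excess. A query that reaches its deadline is suppressed, and a forged query keeps its place.

A query left in the queue can expire only if fewer than $W_i$ outputs of its category occur in the next $D-O(1)$ time units. By (2), this has probability at most $Ce^{-cD}$.

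For $i<n$, assumption (1) gives $(1-\rho_{\rm crit})q_i<p_i$. The overflow of queue $i$ at frame $t$ is at most the amount by which the largest excess of arrivals over outputs, in a window ending at $t$, surpasses $W_i$. Applying (2) to each stream separately bounds its mean by $Ce^{-cD}$.

(b) Let $\xi_t$ be the number of waiting bottleneck queries, capped at $W$. Without the cap, the description of $e_t$ is exact. All waiting queries arrived in the last $D$ time units, so (2) bounds the mean effect of the cap. ∎

## IV. OPTIMAL QUERY FORGERY UNDER A DEADLINE

### A. Unequal Dispersions

**Theorem 3 (Dispersion):** If $m=2$, then as $D\to\infty$,
$$\sigma(\rho_{\rm crit},D)\sim\frac{\big(\sqrt{\kappa_2^U}-\sqrt{\kappa_2^P}\big)^2}{2D}.$$

*Proof:* Put $s_X^2=p_n\kappa_2^U$ and $s_Y^2=p_n\kappa_2^P$.

For the upper bound, use frames of a large fixed length $\ell$. Given the two initial states, couple the martingale parts (3) of the input and output frame sums by their quantiles. The forger observes the input frame, draws the output martingale part, and then draws $(J_t,y_t)$ conditionally on it. Each output frame has the correct law given the entire past.

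The differences of the martingale parts are martingale differences. By the central limit theorem with second moments, their variance is $\ell\,((s_X-s_Y)^2+o(1))$ as $\ell\to\infty$. Apply Lemma 1(iii), absorbing the bounded terms of (3) by Lemma 1(i), and then Lemma 2(a). Letting $D\to\infty$, then $\ell\to\infty$ and $\gamma\to0$, gives the upper bound.

For the lower bound, Lemmas 2(b) and 1(i) show that every forger has suppression rate at least $L_W(x-y)-Ce^{-cD}$. Suppose that $s_X>s_Y$. Write $x-p_n=(x-y)+(y-p_n)$, and apply Lemma 1(ii) and (iii) with $W'=aW$ for fixed $a>0$. Uniformly over forgers,
$$2WL_W(x-y)\ge\frac{s_X^2}{1+a}-\frac{s_Y^2}{a}-o(1).$$
The supremum over $a$ of the main term is $(s_X-s_Y)^2$. If $s_Y>s_X$, use $p_n-y=(x-y)+(p_n-x)$ instead. Finally let $\gamma\to0$. ∎

### B. The Attacker's Conditional Moments

The converse for general $m$ follows the moments of the backlog conditioned on the output. They are bounded, so any fluctuation must be offset by a restoring drift. The drift of each moment comes from fluctuations of the lower ones. Each step up this hierarchy costs a square root.

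**Lemma 4 (Moment hierarchy):** Let $m\ge2$. Suppose that the Taylor coefficients of $\Lambda_X-\Lambda_Y$ of orders below $m$ are at most $\varepsilon\le1$ in absolute value, and that the coefficient $k_m$ of order $m$ is nonzero. Take any causal coupling, any adapted $\xi_t$ with $|\xi_t|\le w$, any stopping time $\tau\ge1$, and $T\ge w^2$. With $e_t$ as in (4), put
$$\bar e=\frac1T\sum_{t=1}^T\mathbb E\big[|e_t|;\,t<\tau\big].$$
Then, for large $w$,
$$\bar e+\varepsilon+T^{-1/2}+e^{-cw}\ \ge\ c\,\mathbb P(\tau>T)^{2^{m-1}}\,w^{-\alpha}. \tag{5}$$

*Proof:* Put $\theta=\zeta/w$ and work with formal series in $\zeta$ modulo $\zeta^{m+1}$. Let $\tilde u(\theta)$ and $v(\theta)$ be the right eigenvectors of $F$ and $G$, and let $\mathcal Y_t=\sigma(y_1,\dots,y_t)$.

Let $\bar v_t=\mathbb E[v_{J_t}(\theta)\mid y_1,\dots,y_t]$, computed under the law of the output walk. It is a function of the observed increments, with constant term one and bounded coefficients. The series
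$$Z_{t+1}=e^{\theta y_{t+1}-\Lambda_Y(\theta)}\,\bar v_{t+1}/\bar v_t$$
satisfies $\mathbb E[Z_{t+1}\mid\mathcal Y_t]=1$. Its constant term is one, and its other coefficients have $L^2$ norm at most $C/w$.

Define
$$\Psi_t=\sum_j\psi_j(t)\zeta^j=\frac{\mathbb E\big[\mathbf 1\{t<\tau\}\,e^{\theta\xi_t}\tilde u_{I_t}(\theta)\mid\mathcal Y_t\big]}{\bar v_t}.$$
The $\psi_j$ are bounded by a constant, and $\psi_0(t)=\mathbb P(\tau>t\mid\mathcal Y_t)$. By causality, the series
$$\mathbf 1\{t<\tau\}\,e^{\theta(\xi_t+x_{t+1})}\tilde u_{I_{t+1}}$$
has conditional expectation $e^{\Lambda_X}\bar v_t\Psi_t$ given $\mathcal Y_t$. By conditioning first on $\mathcal Y_{t+1}$, the series
$$\mathbf 1\{t+1<\tau\}\,e^{\theta(\xi_{t+1}+y_{t+1})}\tilde u_{I_{t+1}}$$
has conditional expectation $e^{\Lambda_Y}\bar v_t\,\mathbb E[\Psi_{t+1}Z_{t+1}\mid\mathcal Y_t]$.

The two exponents differ by $\theta e_{t+1}$. On the event $|x_{t+1}|+|y_{t+1}|\le w$, corresponding coefficients of the two series therefore differ by at most
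$$C\big(\mathbf 1\{t+1<\tau\}\,|e_{t+1}|/w+\mathbf 1\{\tau=t+1\}\big).$$
The complementary event contributes at most $Ce^{-cw}$ in expectation. Writing $\Delta\Psi_t=\Psi_{t+1}-\Psi_t$, we obtain
$$\mathbb E[\Delta\Psi_t\mid\mathcal Y_t]=-\mathbb E[\Delta\Psi_t\,(Z_{t+1}-1)\mid\mathcal Y_t]+(e^{\Lambda_X-\Lambda_Y}-1)\Psi_t+\mathcal E_t. \tag{6}$$

Averaged over $0\le t<T$, each coefficient of $\mathcal E_t$ has mean absolute value at most $C(\bar e/w+1/T+e^{-cw})$. In the middle term, the coefficient of $\zeta^j$ is $O(\varepsilon/w)$ for $j<m$, and $k_mw^{-m}\psi_0(t)+O(\varepsilon/w)$ for $j=m$.

Let $\lambda$ be $w$ times the left side of (5), with $c$ small, and set
$$\omega_j^2=\frac{w^2}{T}\sum_{t<T}\mathbb E(\Delta\psi_j(t))^2 .$$
Since $(\Delta\psi)^2=\Delta(\psi^2)-2\psi\Delta\psi$ and $\psi_j$ is bounded,
$$\omega_j^2\le\frac{Cw^2}{T}\Big(1+\sum_{t<T}\mathbb E\big|\mathbb E[\Delta\psi_j(t)\mid\mathcal Y_t]\big|\Big).$$
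For $j=0$ the sum is at most one, so $\omega_0\le Cw/\sqrt T\le C\lambda$. For $1\le j<m$, equation (6) and the Cauchy–Schwarz inequality give
$$\omega_j^2\le C(\lambda+\omega_0+\dots+\omega_{j-1}).$$
If $\lambda\ge1$, then (5) is immediate. Otherwise induction gives $\omega_j\le C\lambda^{2^{-j}}$ for $j<m$.

Now take the coefficient of $\zeta^m$ in (6), take expectations, and average over $t$. The left side telescopes, so
$$|k_m|\,w^{2-m}\,\mathbb P(\tau>T)\le C(\lambda+\omega_0+\dots+\omega_{m-1})\le C\lambda^{2^{-(m-1)}}.$$
Raising this to the power $2^{m-1}$ proves (5). ∎

### C. A Hidden Buffer With Moving Moments

We now construct couplings that meet this hierarchy at every level. Throughout this subsection, $m\ge3$, $\Lambda_X-\Lambda_Y=O(\theta^m)$, and $w$ is large. Put
$$\eta=w^{2-m},\qquad \nu=w^{-1/(4m)},\qquad N=2m+32m\alpha,\qquad A_j=\nu^{(\lceil j/2\rceil-m)^+}.$$
Then $\nu A_j\le A_{j+1}\le A_j$, $A_{2i-1}=A_{2i}$, $A_j=1$ for $j\le2m$, and $A_N=w^{-4\alpha}$. We again write $\theta=\zeta/w$, and now work modulo $\zeta^{N+1}$. Let $u$ be the left eigenvector of $F$ and $v$ the right eigenvector of $G$.

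We assume the following condition.

**(R)** For every state $b$, some $G_{bb'}$ has more than $N$ support points.

It holds for query streams, whose frame counts are unbounded.

**The control function.** For each $b$ there is a bounded function $h_b(y,b')$ such that
$$\sum_{b'}\int h_b(y,b')\,e^{\theta y}v_{b'}(\theta)\,G_{bb'}(dy)=\theta\,e^{\Lambda_Y(\theta)}v_b(\theta)\pmod{\theta^{N+1}}. \tag{7}$$
To see this, support $h_b$ on the state $b'$ given by (R). After division by $v_{b'}$, equation (7) prescribes the moments of orders $0,\dots,N$ of the signed measure $h_bG_{bb'}$. Take $h_b$ to be a polynomial of degree at most $N$, restricted to a bounded open interval containing $N+1$ support points. The resulting Gram matrix is nonsingular.

Let $H$ bound all the $|h_b|$. The constant term of (7) says that $h_b$ has mean zero.

**The densities.** Let $\varphi$ be the probability density proportional to $\cos^{N+2}z$ on $|z|\le\pi/2$. For a series $P=\sum_jP_j\zeta^j$, define
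$$(\mathcal DP)(z)=\frac1w\sum_{j=0}^N(-1)^jP_j\,\varphi^{(j)}(z/w).$$
This function is supported in $[-2w,2w]$ and has integral $P_0$.

Suppose that $P_j=O(A_j)$, and let $\chi$ be a fixed signed measure with exponential moments and transform $\chi(\theta)$. Then
$$\big\|\chi*\mathcal DP-\mathcal D(\chi(\theta)P)\big\|_1\le C\sum_{j\le N}A_j\,w^{-(N-j+1)}\le Cw^{-4\alpha}. \tag{8}$$
This follows by expanding each translate of $\varphi^{(j)}$ to order $N-j$ with Taylor's formula in $L^1$.

The identity $(\cos^k)''+k^2\cos^k=k(k-1)\cos^{k-2}$ gives even polynomials $Q_i$ of degree $2i$, with $Q_i(0)>0$, such that $Q_i(d/dz)\cos^{N+2}=\cos^{N+2-2i}$ for $i\le N/2$. Let $\Pi^0$ be $\sum_{i=0}^{N/2}A_{2i}Q_i$, normalized so that $\Pi^0(0)=1$. Its coefficients satisfy $\Pi^0_j=O(A_j)$.

Since $|\varphi^{(j)}|\le C\cos^{N+2-2\lceil j/2\rceil}$ and $A_j=A_{2\lceil j/2\rceil}$, there is $\delta_0\in(0,1)$, independent of $w$, such that
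$$|P_j-\Pi^0_j|\le\delta_0A_j\ \text{ for all }j\le N\quad\Longrightarrow\quad\mathcal DP\ge0 .$$
Fix $0<\delta\le\delta_0/2$. For parameters $c_0,\dots,c_N\in(-1,1)$, set
$$\Pi=\Pi^0+\delta\sum_{j=0}^NA_jc_j\zeta^j,\qquad f_{ab}[\Pi]=\mathcal D\big(u_a(\theta)v_b(\theta)\Pi\big).$$
Multiplication by $u_av_b/u_a(0)$ changes coefficient $j$ of $\Pi$ by $O(A_j/(w\nu))=o(A_j)$. Hence $f_{ab}[\Pi]\ge0$, and its integral is $u_a(0)\Pi(0)$.

**The dynamics.** Put
$$M=\max\{4^m,16m\alpha\},\qquad K=12(M+1)(H+1)^2,\qquad \beta(z)=\frac{Kz}{1-z^2}.$$
Choose a *free index* $\iota\in\{0,1\}$. Set $\beta_j=\beta(c_j)$ for $j>\iota$, and $\beta_j=0$ for $j\le\iota$.

Let $g_j$ be the coefficients of $(e^{\Lambda_X-\Lambda_Y}-1)\Pi$. They vanish for $j<m$. Define $s_N=0$ and, for $j=N,\dots,1$,
$$A_{j-1}s_{j-1}=w^2g_j/\delta+A_js_j^2\beta_j. \tag{9}$$
When the output moves from $b$ to $b'$ with increment $y$, update
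$$c_j'=c_j-(s_j/w)^2\beta_j+(s_j/w)\,h_b(y,b'). \tag{10}$$
The new polynomial has the form $\Pi'=\Pi+S+h_bV$, where $S_j=-\delta A_j(s_j/w)^2\beta_j$ and $V_j=\delta A_js_j/w$. Equation (9) says precisely that
$$\Pi+S+\theta V=e^{\Lambda_X-\Lambda_Y}\,\Pi. \tag{11}$$
Start with all $c_j=0$, and let $\tau$ be the first time that $1-c_j^2<\nu$ for some $j$. If $\iota=1$, then $s_0=0$, so $c_0$ remains zero.

**Lemma 5 (Confinement):** Up to and including time $\tau$, all parameters lie in $(-1,1)$. If the dynamics are driven by the output walk, from any initial state, then uniformly for $T\le w^{2\alpha}$,
$$\mathbb P(\tau\le T)\le o(1)+\begin{cases}CTw^{-\alpha-1},&\iota=1,\\ CTw^{-2\alpha},&\iota=0.\end{cases}$$

*Proof:* For $j\ge m$, we have $|g_j|\le Cw^{-m}A_{j-m}$. Therefore
$$w^2|g_j|/A_{j-1}\le C\eta\nu^{-m}\le C\eta^{3/4},$$
and for $j=m$ the bound improves to $C\eta$. Before $\tau$, we have $|\beta_j|\le K/\nu$, and $\eta^{3/2}/\nu=o(\eta)$. Downward induction in (9) gives
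$$|s_j|\le C\eta^{3/4}\ \text{ for all }j,\qquad |s_{m-1}|\le C\eta,\qquad s_{j-1}=s_j^2\beta_j\ \text{ for }1\le j<m. \tag{12}$$
In particular, each step (10) has size at most $(H+1)|s_j|/w=o(\nu)$. This proves the first assertion.

Let $j>\iota$ and $U(z)=(1-z^2)^{-M}$. Then
$$\beta U'=2MKz^2(1-z^2)^{-M-2},\qquad U''\le6M(M+1)(1-z^2)^{-M-2}.$$
The last bound changes by a factor of at most two during a step. Taylor's formula bounds the conditional mean increment of $U(c_j)$ by
$$(s_j/w)^2(1-c_j^2)^{-M-2}\big(-2MKc_j^2+6M(M+1)(H+1)^2\big).$$
The last factor is at most $-1$ when $c_j^2\ge1/2$. Hence the increment is always at most $(s_j/w)^2(C-U(c_j))$.

Write $\langle Z\rangle=T^{-1}\mathbb E\sum_{t<\tau\wedge T}Z_t$. Summing the increments and using $U\ge U(0)=1$ gives
$$\langle s_j^2U(c_j)\rangle\le C\langle s_j^2\rangle,\qquad \mathbb E\,U(c_j(\tau\wedge T))\le1+CT. \tag{13}$$
By the second bound, coordinate $j$ causes a stop by time $T$ with probability at most $\nu^M(1+CT)=o(1)$.

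It remains to control the free coordinate. Put $\eta_j=\eta^{2^{m-1-j}}$. We claim that
$$\langle|s_j|^k\rangle\le C\eta_j^k\qquad(\iota\le j\le m-1,\ \ 2\le k\le2\cdot4^j).$$
For $j=m-1$, this follows from (12). Suppose it holds for some $j>\iota$, and let $2\le k\le2\cdot4^{j-1}$. Then $\beta^{2k}\le CU$, so (12), (13) and Cauchy–Schwarz give
$$\langle|s_{j-1}|^k\rangle\le\langle s_j^2\beta_j^{2k}\rangle^{1/2}\,\langle|s_j|^{4k-2}\rangle^{1/2}\le C\eta_j\,\eta_j^{2k-1}=C\eta_{j-1}^k .$$
This proves the claim.

The stopped coordinate $c_\iota$ is a martingale, with second moment at time $T$ at most $CTw^{-2}\eta_\iota^2$. It can cause a stop only if $|c_\iota|\ge1/2$. Chebyshev's inequality finishes the proof, because $w^{-2}\eta_1^2=w^{-\alpha-1}$ and $w^{-2}\eta_0^2=w^{-2\alpha}$. ∎

**Lemma 6 (Coupling):** Under the assumptions of this subsection, the following causal couplings exist for large $w$. Both generate the states $J_t$ as required in Lemma 2(a).

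(a) A coupling with a process $|\xi_t|\le2w$ for which the errors (4) satisfy $\limsup_TT^{-1}\sum_{t\le T}\mathbb E|e_t|\le Cw^{-\alpha}$.

(b) For each sufficiently small fixed $\delta$, a coupling under which, with probability at least $1-2\delta$, the partial sums of $x-y$ stay in an interval of length $4w$ up to time $cw^{2\alpha}$.

*Proof:* Let $\mathcal H_t$ be the history of the output states and increments. It determines $\Pi_t$. Up to time $\tau$, we maintain the exact identity
$$\mathbb P(I_t=a,\ \xi_t\in dz\mid\mathcal H_t)=\frac{f_{aJ_t}[\Pi_t](z)}{\Pi_t(0)}\,dz. \tag{14}$$
In particular, $I_t$ has its stationary law given $\mathcal H_t$. To start, draw $J_0$ from its stationary law, observe $I_0$, and draw $\xi_0$ from the conditional density prescribed by (14).

Suppose that (14) holds and $t<\tau$. Condition on $\mathcal H_t$, and write $b=J_t$ and $\Pi=\Pi_t$. The pair $(I_{t+1},\xi_t+x_{t+1})$ has density
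$$\Pi(0)^{-1}\sum_aF_{aa'}*f_{ab}[\Pi].$$
By (8) and the eigenvector equation for $u$, this is within $Cw^{-4\alpha}$ in $L^1$ of
$$\Pi(0)^{-1}\,\mathcal D\big(e^{\Lambda_X}u_{a'}v_b\Pi\big). \tag{15}$$

Define a target law for $(I_{t+1},J_{t+1},y_{t+1},\xi_{t+1})$ by
$$\Pi(0)^{-1}\,G_{bb'}(dy)\,f_{a'b'}[\Pi'](z)\,dz,\qquad \Pi'=\Pi+S+h_b(y,b')V. \tag{16}$$
It is nonnegative by Lemma 5. Since $S_0=0$ and $h_b$ has mean zero, it is a probability law with stationary first marginal.

By (8), the eigenvector equation for $v$, and (7), the density of $(I_{t+1},y_{t+1}+\xi_{t+1})$ under (16) is within $Cw^{-4\alpha}$ of
$$\Pi(0)^{-1}\,\mathcal D\big(e^{\Lambda_Y}u_{a'}v_b(\Pi+S+\theta V)\big).$$
By (11), this equals (15).

The forger now observes $(I_{t+1},x_{t+1})$. Conditionally on $I_{t+1}$, she uses a maximal coupling to turn $\xi_t+x_{t+1}$ into a variable with the target law of $y_{t+1}+\xi_{t+1}$. She then draws $(J_{t+1},y_{t+1},\xi_{t+1})$ from (16), conditionally on $I_{t+1}$ and on that sum.

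The resulting quadruple has exactly the law (16), so (14) persists. Moreover,
$$\mathbb P(e_{t+1}\ne0\mid\mathcal H_t)\le Cw^{-4\alpha}, \tag{17}$$
and the output transition has law $G_{bb'}(dy)\,\Pi'(0)/\Pi(0)$.

For (a), take $\iota=1$. Then $\Pi_t(0)=1$, so the output has exactly the required law. By Lemma 5, we can choose $T_1=\lfloor cw^{\alpha+1}\rfloor$ with $\mathbb P(\tau>T_1)\ge1/2$ from every state. At time $\tau\wedge T_1$, reset the parameters, redraw $\xi$ according to (14), and repeat. This is possible because $I_t$ is still conditionally stationary.

Each cycle lasts $T_1$ steps with conditional probability at least $1/2$. The expected number of restarts by time $T$ is therefore at most $2(T/T_1+1)$. Each adds at most $4w$ to $|e_t|$, for a long-run contribution of $O(w^{-\alpha})$.

For the remaining errors, use $|e_t|\le4w+|x_t|+|y_t|$. By (17) and Cauchy–Schwarz, they contribute $O(w^{1-2\alpha})$.

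For (b), take $\iota=0$ and $T=\lfloor cw^{2\alpha}\rfloor$. After $\tau\wedge T$, continue with the transitions $G$. Relative to the output walk, the generated law has density
$$\mathcal L=\Pi_{\tau\wedge T}(0)\in[1-\delta,1+\delta].$$
For small $c$, Lemma 5 and (17) show that, with probability at least $1-\delta$, we have $\tau>T$ and $e_1=\dots=e_T=0$. On this event the partial sums equal $\xi_t-\xi_0$.

To make the output law exact, run this scheme with probability $1/(1+\delta)$. Otherwise generate the output independently of the input, with density $(1+\delta-\mathcal L)/\delta$. The mixture has density one. ∎

### D. The Deadline Exponents

**Theorem 7 (Deadline law):** Consider Markovian streams satisfying (1). If $m<\infty$, then for all large $D$,
$$\sigma(\rho_{\rm crit},D)\le CD^{-\alpha},$$
and, for every $\rho\in[0,1)$,
$$\sigma(\rho,D)+|\rho-\rho_{\rm crit}|\ge cD^{-\alpha}.$$
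If $m=\infty$, then $\sigma(\rho_{\rm crit},D)$ decays faster than every power of $D$.

*Proof:* For $m=2$, the upper bound follows from Theorem 3. For $3\le m<\infty$, apply Lemma 6(a) with $4w=\lfloor p_nD/2\rfloor$, followed by Lemmas 1(i) and 2(a). When $m=\infty$, that construction applies with every finite order.

For the lower bound, we may assume that $\rho$ lies in a small fixed neighborhood of $\rho_{\rm crit}$. There Lemma 4 applies with $\varepsilon\le C|\rho-\rho_{\rm crit}|$. Its constants are uniform, since changing the speed rescales $\Lambda_X$ and leaves the eigenvectors unchanged.

Given a forger with suppression rate $\sigma$, take $\xi$ from Lemma 2(b), with $\gamma=1/2$ and $w=W$. The long-run rate of forged bottleneck queries is at most $p_n-(1-\rho)q_n+\sigma$. With $\tau=\infty$, it follows that
$$\limsup_T\bar e\le2\sigma+|\rho-\rho_{\rm crit}|+Ce^{-cD}.$$
Let $T\to\infty$ in (5). ∎

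**Theorem 8 (Sessions without suppression):** For Markovian streams satisfying (1), with $m<\infty$ and fixed $\delta\in(0,1)$,
$$T_\delta(D)=\Theta(D^{2\alpha}).$$

*Proof:* For $m\ge3$, apply Lemma 6(b) with $4w=\lfloor p_nD/2\rfloor$ and a smaller value of $\delta$. On its successful event there is no overflow, by Lemma 1(i). The other losses in Lemma 2(a) have total probability $O(D^{2\alpha}e^{-cD})$.

For $m=2$, use an independent output. By (3) and Doob's inequality, the partial sums stay in the required interval for time $cD^2$ with probability at least $1-\delta/2$.

Conversely, suppose that a forger achieves an integer length $T$. Take $\xi$ and $w$ as in the preceding proof. We may assume $T\ge w^2$ and, after shortening the session, $T\le D^{2\alpha+1}$. Let $\tau$ be the first frame containing a suppression.

Before $\tau$, the cumulative number of forged bottleneck queries equals $\sum_{s\le t}(y_s-x_s)$ plus the backlog. By (3), Doob's inequality applied to each stream separately, and (2), its maximum up to time $T$ has mean $O(\sqrt T+w)$. Hence $\bar e\le CT^{-1/2}$. Since $\mathbb P(\tau>T)\ge1-\delta$, inequality (5) gives $T\le CD^{2\alpha}$. ∎

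### E. Causal Strong Approximation

**Theorem 9 (Random walks):** Let $(x_t)$ and $(y_t)$ each be i.i.d., nonconstant and real, with moment generating functions finite near zero. Suppose that their moments first differ at order $m\ge2$. For fixed $\delta\in(0,1)$, let $w_\delta(T)$ be the infimum of those $w$ for which some causal coupling satisfies
$$\mathbb P\Big(\max_{t\le T}\Big|\sum_{s\le t}(x_s-y_s)\Big|\le w\Big)\ge1-\delta .$$
Then
$$w_\delta(T)=\Theta\big(T^{1/(2+(m-2)2^m)}\big).$$

*Proof:* These are Markov walks with one state, and their cumulants first differ at order $m$. For $m=2$, independent walks attain the upper bound.

For $m\ge3$, group the steps in blocks of $N$. A block sum of $y$ has at least $N+1$ support points, so (R) holds. Apply Lemma 6(b) with $w=CT^{1/(2\alpha)}$ and a smaller $\delta$. Draw the steps of each output block conditionally on its sum, and delay the output by one block, starting with an independent block. The coupling is now causal step by step. The added discrepancy is $O(\log T)$ with probability tending to one.

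For the lower bound, enlarge $w$ if necessary so that $w\ge T^{1/(4\alpha)}$. We may also assume $w\le\sqrt T$. Let $\tau$ be the first time that the difference of the walks leaves $[-w,w]$. Let $\xi_t$ be that difference before $\tau$, and zero from $\tau$ on. Then $\bar e=\varepsilon=0$, and (5) gives $w\ge cT^{1/(2\alpha)}$. ∎

## V. SIMPLE EXAMPLES

### A. Query Bursts

Take the frequencies $q=(1/6,1/3,1/2)$ and $p=(5/12,1/3,1/4)$ from [1], for which $\rho_{\rm crit}=1/2$. If both streams are Poisson, adding independent Poisson queries gives perfect privacy with neither delay nor suppression.

Now keep these frequencies, but let category 3 arrive in Poisson batches. Fix $m\ge2$, and give batches of size $j$ a rate proportional to $\binom mj$. Use the odd sizes for the user and the even sizes for the population. The sum $\sum_j(-1)^j\binom mj j^k$ vanishes for $1\le k<m$ and is nonzero for $k=m$. The mismatch order is therefore $m$, so every exponent occurs.

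| $m$ | User's batch sizes (relative rates) | Population's batch sizes (relative rates) | Order of $\sigma$ | Order of $T_\delta$ |
|---|---|---|---|---|
| 2 | 1 | 2 | $D^{-1}$ | $D^2$ |
| 3 | 1, 3 (3:1) | 2 | $D^{-5}$ | $D^{10}$ |
| 4 | 1, 3 (1:1) | 2, 4 (6:1) | $D^{-17}$ | $D^{34}$ |

In the first row, Theorem 3 gives $\sigma\sim(\sqrt2-1)^2/(2D)\approx0.086/D$. By Lemmas 1 and 2, an independent output gives $1.5/D$.

### B. The Value of Knowing the Future

The theorem of [13] couples an i.i.d. walk having exponential moments with the Gaussian walk of the same mean and variance. Their maximal difference over $T$ steps exceeds $C\log T+z$ with probability at most $Ce^{-cz}$.

In the examples with $m\ge3$, both streams can be coupled to the same Gaussian walk. With the queueing rule of Lemma 2, a forger who knew the future could then serve a session of length $e^{cD}$ without suppression, with high probability. The polynomial limits in those rows are thus due entirely to real-time operation.

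Likewise, the simple and standard Gaussian random walks first differ in their fourth moments. By Theorem 9, their optimal causal coupling error is of order $T^{1/34}$, in either direction. For a skewed walk and the Gaussian walk with the same mean and variance, it is of order $T^{1/10}$.

## VI. CONCLUDING REMARKS

For Markovian streams with one bottleneck, the critical redundancy of [1] remains the first-order cost of privacy against an attacker who sees the entire stream. The additional cost of a deadline is governed by the order of the first normalized cumulant in which user and population differ.

Unequal dispersions are the generic case, and there the cost has an explicit constant. A user who can choose which traffic profile to imitate gains greatly from matching further cumulants. Matching the dispersion reduces the cost from order $D^{-1}$ to at most order $D^{-5}$, and matching the third cumulant as well reduces it to at most order $D^{-17}$.

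The construction requires both stream models and the user's current state. Its constants are very large, and it is not a practical protocol as it stands. We have not treated tied bottlenecks, the leading constants for $m\ge3$, or a constraint on mean delay in place of a hard deadline. The converse uses the boundedness of the backlog in an essential way, so the last of these problems may have different exponents.
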